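# Tensor Completion with Graph Information Revisited: An Elementary Proof of the Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error bound stated by Wang et al. (2023) for low-tubal-rank tensor completion with a graph-weighted nuclear norm. The bound raises two difficulties: (1) the usual proofs of such results combine matrix concentration with several tools from empirical process theory; (2) the statement omits hypotheses and is false as printed. For the same estimator and observation model, we prove an error inequality valid for all graphs and all regularization parameters. The proof rests on the singular value decomposition, Markov's inequality and a union bound. The printed rate follows under three conditions, which concern the entries of the error, the scale of the signal and the size of the penalty. Counterexamples show that none of the three can be deleted.

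## 1. Introduction

Low-rank tensor completion (TC) estimates a large array from noisy observations of a few of its entries. When graphs describe which rows or columns are alike, their Laplacians can be built into the penalty. Wang et al. (2023) do this for graphs that change over time. Their main result, Theorem 3 in their Section 5.2, concerns an $m\times n\times T$ tensor of tubal rank at most $r$ observed $N$ times. It asserts a mean squared error of order
$$\alpha^2\max\{\sigma^2,1\}\,\frac{rmT\log((m+n)T)}{N},$$
where $\sigma$ is the noise level and $\alpha$ measures the size of the tensor relative to the graphs.

The standard route to such a bound has two parts. A matrix Bernstein inequality controls the noise. Symmetrization, contraction, concentration of suprema and peeling then give restricted strong convexity. This leads to two questions:

- Can the rate be obtained without these tools?
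- Under which hypotheses is the asserted bound true?

The estimator of Wang et al. carries an explicit rank constraint, so its error is described by $2r(m+n)T$ numbers. After rounding these numbers, one scalar exponential moment handles the sampling and the noise together. Our contributions are the following.

1) We give a short, self-contained proof of an error inequality for the unchanged estimator (Theorem 1). It has explicit constants and needs no lower bound on the regularization parameter or the sample size.

2) We deduce the asserted bound under three explicit conditions (Theorem 2). **We do not prove the statement exactly as printed, because it is false.**

3) We show that deleting any one condition makes Theorem 2 false. In particular, a dynamic graph can make the estimator inconsistent even when the true tensor has bounded entries and the data are noiseless.

Section 1.1 reviews earlier work and Section 2 fixes the setting. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The lemmas and theorems are proved in the Appendix.

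### 1.1. Relevant Literature

#### 1.1.1. Low-rank Matrix and Tensor Completion

The restricted strong convexity argument for matrix completion is due to Negahban and Wainwright (2012). Its simplest form known to us is that of Klopp (2014), which uses all the tools listed above. Wang, Lai and Jin (2019) obtain the corresponding rate for tubal rank. Liu and Weng (2024) remove the logarithm for matrices using sharper matrix concentration.

Discretization arguments are closer to ours. Wang and Xu (2012) combine a net with Hoeffding's inequality for rank-constrained completion, and obtain a slower rate. Soni et al. (2016) reach the fast rate by quantizing matrix factors, and Zhang and Ng (2022) extend this to the t-product. These two papers analyze penalized likelihood estimators over a finite grid, with bounded factors and a known noise law.

The ingredients of our proof are classical. Nets of low-rank matrices appear in Candès and Plan (2011), and a tubal version appears in Xu (2020). Subtracting a quadratic term before taking a union bound is familiar from least squares theory; see Barron (1991) and Liang et al. (2015). We normalize the error by its largest entry, as Klopp (2014) does.

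#### 1.1.2. Completion with Graph Information

Kalofolias et al. (2014) add Laplacian penalties to matrix completion. Rao et al. (2015) express Laplacian penalties on the factors as a weighted nuclear norm, and analyze it following Negahban and Wainwright. Wang et al. (2023) extend this formulation to tensors and dynamic graphs. Their proofs are in a supplement that we have not seen, so our comparison of methods is with the papers above.

The present note adds two things. (1) It treats the continuous, graph-weighted estimator by discretization alone, for arbitrary sub-exponential noise. (2) It identifies hypotheses missing from the stated bound. The simplification depends on the rank constraint, and we make no claim about the convex program obtained by removing it.

## 2. Notations and Preliminaries

### 2.1. Notations

Tensors belong to $\mathbb R^{m\times n\times T}$ unless stated otherwise. Fix an integer $1\le r\le\min\{m,n\}$ and put
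$$D=mnT,\qquad d=(m+n)T,\qquad \ell=rd\log d .$$
We write $\|\mathcal X\|_\infty$ for the largest absolute entry and $\operatorname{ms}(\mathcal X)=\|\mathcal X\|_F^2/D$ for the mean square of the entries.

### 2.2. Tensor Singular Value Decomposition

We use the transformed t-product of Kernfeld et al. (2015). Let $M\in\mathbb R^{T\times T}$ satisfy $MM^\top=CI$ with $C>0$. Applying $M$ to every tube $\mathcal X_{ij:}$ gives a tensor with frontal slices $\widehat{\mathcal X}^{(1)},\dots,\widehat{\mathcal X}^{(T)}$. Let $\overline{\mathcal X}$ be the block diagonal matrix with these blocks, so that $\|\overline{\mathcal X}\|_F=\sqrt C\,\|\mathcal X\|_F$.

The product $*$, the transpose and the inverse of tensors are those of their block diagonal matrices. The tubal rank and nuclear norm are
$$\operatorname{rank}(\mathcal X)=\max_t\operatorname{rank}\widehat{\mathcal X}^{(t)},\qquad \|\mathcal X\|_*=\|\overline{\mathcal X}\|_*/C .$$

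### 2.3. Problem Formulation

The unknown tensor $\mathcal X^*$ has tubal rank at most $r$. We observe
$$y_k=\mathcal X^*_{\omega_k}+\sigma\xi_k,\qquad k=1,\dots,N,\quad N\le D,$$
where the positions $\omega_k$ are independent and uniform. The $\xi_k$ are centered, sub-exponential, and independent of each other and of the positions. Their sub-exponential constant $K\ge1$ is defined by
$$\mathbb E\exp(s\xi_k/K)\le\exp(s^2)\qquad\text{for }|s|\le1. \tag{1}$$

Let $L_t$ be the Laplacian of the row graph attached to slice $t$. For $\lambda_1>0$ and $\lambda_{\mathcal G}\ge0$, choose an eigendecomposition $\lambda_1I+\lambda_{\mathcal G}L_t=U_tS_tU_t^\top$. Define $\mathcal A\in\mathbb R^{m\times m\times T}$ by $\widehat{\mathcal A}^{(t)}=U_tS_t^{-1/2}$, and define $\mathcal B\in\mathbb R^{n\times n\times T}$ likewise from the column graphs. Put
$$\Phi(\mathcal X)=\mathcal A^{-1}*\mathcal X*\mathcal B^{-\top},\qquad R(\mathcal X)=\|\Phi(\mathcal X)\|_*,\qquad \alpha=\|\Phi(\mathcal X^*)\|_\infty .$$
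The estimator of Wang et al. (2023) is
$$\check{\mathcal X}\in\operatorname*{arg\,min}_{\operatorname{rank}(\mathcal X)\le r}F(\mathcal X),\qquad F(\mathcal X)=\frac1{2N}\sum_{k=1}^N(y_k-\mathcal X_{\omega_k})^2+\lambda R(\mathcal X). \tag{2}$$

Let $\lambda_0=\sqrt{\log d/(Nn)}$. Their theorem asserts that there are constants $c_0,c_1$ such that, whenever $\lambda\ge c_0\sigma\lambda_0$, with high probability
$$\operatorname{ms}(\check{\mathcal X}-\mathcal X^*)\le c_1\alpha^2\max\left\{\max\{\sigma^2,1\}\frac{rmT\log d}{N},\ \frac{n\log d}{N}\right\}. \tag{3}$$
We read (3) with the modes labelled so that $m\ge n$.

Call a tensor $\mathcal X$ *admissible* if $\operatorname{rank}(\mathcal X)\le r$ and $F(\mathcal X)\le F(\mathcal X^*)$. Every solution of (2) is admissible. So is the *box-constrained estimator*, which adds to (2) the constraint $\|\mathcal X\|_\infty\le a$ for some $a\ge\|\mathcal X^*\|_\infty$.

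## 3. Theoretical Analysis

We first bound how much the squared loss rises, and how much the penalty falls, on moving away from $\mathcal X^*$. Comparing the two gives the error bound.

### 3.1. Bounds on the Loss and the Penalty

Let $\mathscr K=\{\mathcal Z:\operatorname{rank}(\mathcal Z)\le2r,\ \|\mathcal Z\|_\infty\le1\}$.

**Lemma 1.** *There is a set $\mathscr K_0\subset\mathscr K$ with at most $e^{8\ell}$ elements such that every tensor in $\mathscr K$ is within $1/D$ of one of them in the norm $\|\cdot\|_\infty$.*

Replacing $\mathcal X^*$ by $\mathcal X^*+\Delta$ changes the residual sum of squares by
$$Q(\Delta)=\sum_{k=1}^N\big(\Delta_{\omega_k}^2-2\sigma\xi_k\Delta_{\omega_k}\big).$$

**Lemma 2.** *With probability at least $1-7d^{-rd}$, every $\Delta$ of tubal rank at most $2r$ satisfies*
$$Q(\Delta)\ge\frac N4\operatorname{ms}(\Delta)-76\,\ell\max\{\|\Delta\|_\infty,K\sigma\}^2 .$$

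The graphs enter through a single number. Let $U\Sigma V^\top$ be a compact SVD of $\overline{\Phi(\mathcal X^*)}$, and set
$$G=\overline{\mathcal A}^{-\top}UV^\top\overline{\mathcal B}^{-1},\qquad \kappa=\frac{\|G\|_F}{\sqrt{rC}} ,$$
with $G=0$ if $\mathcal X^*=0$. Since $\|UV^\top\|_F\le\sqrt{rT}$, we have, in terms of spectral norms,
$$\kappa\le\sqrt{T/C}\;\|\overline{\mathcal A}^{-1}\|\,\|\overline{\mathcal B}^{-1}\|. \tag{4}$$
For example, $\kappa\le1$ if $C=T$, $\lambda_1=1$ and the graphs have no edges.

**Lemma 3.** *Every tensor $\mathcal X$ satisfies $R(\mathcal X^*)-R(\mathcal X)\le\kappa\sqrt r\,\|\mathcal X-\mathcal X^*\|_F$.*

### 3.2. Main Theorem

**Theorem 1.** *With probability at least $1-7d^{-rd}$, simultaneously for all graphs, all $\lambda\ge0$ and all admissible $\check{\mathcal X}$,*
$$\frac{\|\check{\mathcal X}-\mathcal X^*\|_F^2}{D}\le608\max\{\|\check{\mathcal X}-\mathcal X^*\|_\infty,K\sigma\}^2\,\frac{rd\log d}{N}+64\,\kappa^2\lambda^2rD . \tag{5}$$

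Theorem 1 applies to (2) without further hypotheses. For the box-constrained estimator, $\|\check{\mathcal X}-\mathcal X^*\|_\infty$ may be replaced by $2a$, so the right side no longer involves $\check{\mathcal X}$. Comparing (5) with (3) term by term gives the corrected theorem.

**Theorem 2.** *Let $m\ge n$ and $\gamma>0$. With probability at least $1-7d^{-rd}$, the bound (3) holds with $c_1=1280K^2\gamma^2$ for every admissible $\check{\mathcal X}$, provided that*

- **(C1)** $\|\check{\mathcal X}-\mathcal X^*\|_\infty\le\gamma\alpha$;
- **(C2)** $\min\{\sigma,1\}\le\gamma\alpha$;
- **(C3)** $\kappa\lambda\le\gamma\alpha\max\{\sigma,1\}\,\lambda_0$.

Condition (C1) is automatic for the box-constrained estimator when $2a\le\gamma\alpha$. Condition (C2) fixes the scale and holds whenever $\alpha\ge1/\gamma$. At the threshold $\lambda=c_0\sigma\lambda_0$, condition (C3) holds whenever $c_0\kappa\le\gamma\alpha$.

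**Remark 1.** The event in both theorems is that of Lemma 2, which involves neither $\lambda$ nor the graphs. Both may therefore be chosen from the data. Exact minimization is also unnecessary, since only $F(\check{\mathcal X})\le F(\mathcal X^*)$ is used.

**Remark 2.** One could instead read the observation model as sampling the entries of $\Phi(\mathcal X^*)$. The map $\Phi$ preserves tubal rank, so the theorems then apply to $\Phi(\check{\mathcal X})$ with identity weights. In that problem $\kappa\le\sqrt{T/C}$, and the constraint $\|\Phi(\mathcal X)\|_\infty\le\alpha$ gives (C1) for $\gamma\ge2$. As $\|\Delta\|_F\le\|\Phi(\Delta)\|_F/\lambda_1$, conditions (C2) and (C3) then yield (3) with $c_1/\lambda_1^2$ in place of $c_1$.

## 4. Counterexamples

Throughout this section, $m=n\to\infty$ through powers of two, $C=T$ and $\lambda_1=1$. Except in Section 4.2, we take $T=r=1$ and $N=\lceil n^{3/2}\rceil$. In every example $\sigma\le1$, $r\le2$,
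$$N/D\to0\qquad\text{and}\qquad\varepsilon:=nT\log d/N\to0 .$$
Thus (3) predicts an error of $O(\alpha^2\varepsilon)$. The value of $\alpha$ depends on the eigenbases, which Wang et al. leave free, so we specify them.

### 4.1. Condition (C1): A Spike in the True Tensor

We adapt the usual obstruction to matrix completion (Candès and Recht 2009). Take both graphs complete and $\lambda_{\mathcal G}=1/n$. The matrix $I+\lambda_{\mathcal G}L_1$ has eigenvalue 1 on constant vectors and 2 on their orthogonal complement. Use the normalized Sylvester–Hadamard matrix as its eigenbasis.

Let $\mathcal X^*=n\,\mathbf e_1\mathbf e_1^\top$, $\sigma=0$ and $\lambda=\lambda_0$. Then $\alpha=2$ and $\kappa\le2$, so (C2) and (C3) hold with $\gamma=1$. With probability at least $1-N/D$, every observation is zero. In that case (2) returns zero and the mean squared error is 1, contrary to (3). Hence $\alpha$ cannot in general replace $\|\mathcal X^*\|_\infty$.

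### 4.2. Condition (C1): A Spike Created by the Penalty

Bounding the entries of $\mathcal X^*$ is not enough either. Let $n=2q$, $T=q^2$, $r=2$ and $N=\lceil q^{7/2}\rceil$, so that $D=4T^2$. Let $M$ be the Sylvester–Hadamard matrix, which has entries $\pm1$ and a first column of ones.

**The graphs.** Label the rows and columns by $i$ and $i'$ for $i\in\mathbb Z_q$, and the transformed slices by $(u,v)\in\mathbb Z_q^2$. In slice $(u,v)$, the row graph is the matching that joins $i$ to $(i-u)'$, and the column graph joins $j$ to $(j-v)'$. This is a dynamic graph with similarity scale 1 in the terminology of Wang et al.

With $\lambda_{\mathcal G}=12$, the weight matrix on each edge is
$$\begin{pmatrix}13&-12\\-12&13\end{pmatrix}=P^2,\qquad P=\begin{pmatrix}3&-2\\-2&3\end{pmatrix}.$$
Its eigenvalues are 1 and 25, so $\kappa\le25$ by (4). Index the row eigenvectors $(\mathbf e_i\pm\mathbf e_{(i-u)'})/\sqrt2$ by $(\pm,i)$, and the column eigenvectors likewise.

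**The tensor.** Let slice $(u,v)$ of $\widehat{\mathcal X^*}$ be $T\mathbf e_u\mathbf e_v^\top$. The same transformed slice of $\Phi(\mathcal X^*)$ is supported on rows $(\pm,u)$ and columns $(\pm,v)$, with largest entry $25T/2$. In both tensors, each transformed tube has at most one nonzero entry. Since $M^{-1}=M^\top/T$, we get $\|\mathcal X^*\|_\infty=1$ and $\alpha=25/2$.

**A competitor.** Obtain $\mathcal X'$ from $\mathcal X^*$ by setting the single entry $(0',0',1)$ to $-T$. This adds $-T\mathbf e_{0'}\mathbf e_{0'}^\top$ to every transformed slice, so $\mathcal X'$ has tubal rank 2.

In slice $(u,v)$, row $u$ is matched to row $0'$ and column $v$ to column $0'$. By orthogonal invariance, we may compute nuclear norms using the symmetric square root $P$. The matrix $P\operatorname{diag}(1,0)P$ has nuclear norm 13, whereas $P\operatorname{diag}(1,-1)P=\operatorname{diag}(5,-5)$. Therefore
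$$R(\mathcal X^*)=13T,\qquad R(\mathcal X')=10T .$$

Take $\sigma=0$ and any $\lambda>0$. With probability at least $1-N/D$, the altered entry is not observed. Every solution of (2) then has $\lambda R(\check{\mathcal X})\le F(\mathcal X')=10T\lambda$. Lemma 3 gives $3T\le25\sqrt2\,\|\check{\mathcal X}-\mathcal X^*\|_F$, that is,
$$\operatorname{ms}(\check{\mathcal X}-\mathcal X^*)\ge9/5000 .$$
So (2) is inconsistent for every positive $\lambda$. This includes $\lambda=\lambda_0$, for which (C2) and (C3) hold with $\gamma=2$.

### 4.3. Condition (C2): A Weak Signal

We use Le Cam's two-point argument. Take identity weights, standard Gaussian noise with $\sigma=1$, and $\mathcal X^*=\pm\alpha\mathbf 1\mathbf 1^\top$ with $\alpha=1/N$. The two laws of the data have Kullback–Leibler divergence $2/N$. By Pinsker's inequality, their total variation distance is at most $N^{-1/2}$.

No matrix has mean squared distance less than $\alpha^2$ from both candidates. Thus any estimator, for one of the two signs, has error at least $\alpha^2$ with probability at least $(1-N^{-1/2})/2$. This contradicts (3). It applies both to (2) and to the box-constrained estimator with $a=\alpha$ and $\lambda=\alpha\lambda_0$, which satisfies (C1) and (C3) with $\gamma=2$.

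### 4.4. Condition (C3): A Strong Penalty

Some upper bound on $\lambda$ is needed, because $\lambda R(\check{\mathcal X})\le F(0)$ forces $\check{\mathcal X}\to0$ as $\lambda\to\infty$. We show that $\kappa$ matters even at the threshold value of $\lambda$.

Take standard Gaussian noise with $\sigma=1$, and $\lambda=c_0\lambda_0$ for any fixed $c_0>0$. Define $\mu\to\infty$ by
$$\mu^{-2}=n\lambda/2=c_0\sqrt\varepsilon/2 .$$
Use complete graphs with $\lambda_{\mathcal G}=(\mu-1)/n$, so that the weight matrix equals $\mu I$ on $\mathbf 1^\perp$. Fix $\mathbf x\in\{\pm1\}^n$ orthogonal to $\mathbf 1$, and choose an orthonormal basis of $\mathbf 1^\perp$ in which $\mathbf x$ has equal coordinates.

For $\mathcal X^*=\mathbf x\mathbf x^\top/\mu$, we have $\alpha=n/(n-1)$, $\kappa=\mu$ and $R(\mathcal X^*)=n$. The box-constrained estimator with $a=1$ satisfies (C1) and (C2) with $\gamma=2$. From $F(\check{\mathcal X})\le F(0)$ and Lemma 2,
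$$2N\lambda R(\check{\mathcal X})\le Q(-\mathcal X^*)-Q(\check{\mathcal X}-\mathcal X^*)\le N\mu^{-2}+O_{\mathbb P}(\sqrt N/\mu)+O(N\varepsilon).$$
The last two terms are of smaller order than the first. Hence $R(\check{\mathcal X})\le\mu^{-2}/\lambda=n/2$ with probability tending to one. Lemma 3 now gives
$$\operatorname{ms}(\check{\mathcal X}-\mathcal X^*)\ge\frac1{4\mu^2}=\frac{c_0\sqrt\varepsilon}{8},$$
which is not $O(\varepsilon)$.

## 5. Conclusion

The error rate of rank-constrained TC with a graph-weighted nuclear norm follows from rounding the factors and computing one exponential moment. The bound stated by Wang et al. (2023) holds under (C1)–(C3), and can fail when any one of them is removed. The example in Section 4.2 uses graphs that vary across slices mixed by the transform. We leave open whether, for static graphs and a suitable $\lambda>0$, an entrywise bound on the true tensor alone can replace (C1).

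## Appendix. Proofs

### A.1. Proof of Lemma 1

We use the inequalities $4D\le d^2$ and $2rT\le d$. For $\mathcal Z\in\mathscr K$, each matrix $\widehat{\mathcal Z}^{(t)}/\sqrt C$ has rank at most $2r$ and Frobenius norm at most $\sqrt D\le d$. Giving the square roots of its singular values to each factor, write
$$\widehat{\mathcal Z}^{(t)}/\sqrt C=W_tH_t^\top,\qquad W_t\in\mathbb R^{m\times2r},\quad H_t\in\mathbb R^{n\times2r},$$
with all factor entries in $[-\sqrt d,\sqrt d]$. Fix one such factorization for each $\mathcal Z$. It has $2rd$ entries in total.

Cut $[-\sqrt d,\sqrt d]$ into $d^4$ equal intervals, and classify the tensors by the intervals containing their factor entries. Let $\mathscr K_0$ contain one tensor from each nonempty class. Then $|\mathscr K_0|\le d^{8rd}=e^{8\ell}$.

Within a class, a product of two factor entries varies by at most $2\sqrt d\cdot2\sqrt d/d^4=4/d^3$. An entry of $W_tH_t^\top$ therefore varies by at most $8r/d^3$. As $M/\sqrt C$ is orthogonal, each tube of $\mathcal Z$ varies in Euclidean norm by at most
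$$8r\sqrt T/d^3\le4/d^2\le1/D .$$
The same bound holds for each entry. ∎

### A.2. Proof of Lemma 2

Put $\eta_k=\xi_k/K$ and, for $\mathcal Z\in\mathscr K$,
$$g(\mathcal Z)=\sum_{k=1}^N\big(\mathcal Z_{\omega_k}^2-2\eta_k\mathcal Z_{\omega_k}\big)-\frac N4\operatorname{ms}(\mathcal Z).$$

*Step 1: the net.* For $|z|\le1$, inequality (1) and the bound $e^{-u}\le1-u/2$ on $[0,1]$ give
$$\mathbb E\,e^{-(z^2-2\eta_kz)/8}\le e^{-z^2/16}\le1-z^2/32 .$$
Set $z=\mathcal Z_{\omega_k}$ and average over $\omega_k$. The result is at most $1-\operatorname{ms}(\mathcal Z)/32\le e^{-\operatorname{ms}(\mathcal Z)/32}$. By independence, $\mathbb E\,e^{-g(\mathcal Z)/8}\le1$. Markov's inequality and a union bound yield
$$\mathbb P\Big(\min_{\mathscr K_0}g<-72\ell\Big)\le e^{8\ell}e^{-9\ell}=e^{-\ell}.$$

*Step 2: rounding.* Let $\bar\eta=N^{-1}\sum_k|\eta_k|$. If $\mathcal Z,\mathcal Z'\in\mathscr K$ and $\|\mathcal Z-\mathcal Z'\|_\infty\le1/D$, then
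$$|g(\mathcal Z)-g(\mathcal Z')|\le\frac ND\Big(2+2\bar\eta+\frac12\Big)\le\frac52+2\bar\eta .$$
By convexity and (1), $\mathbb Ee^{\bar\eta}\le\max_k\mathbb E(e^{\eta_k}+e^{-\eta_k})\le2e$. Hence $\mathbb P(\bar\eta>\ell)\le6e^{-\ell}$. Also $5/2\le2\ell$, because $d\ge2$. By Lemma 1 and Step 1, with probability at least $1-7e^{-\ell}=1-7d^{-rd}$,
$$g(\mathcal Z)\ge-76\ell\qquad\text{for all }\mathcal Z\in\mathscr K. \tag{6}$$

*Step 3: scaling.* Let $\Delta\ne0$ have tubal rank at most $2r$; the case $\Delta=0$ is trivial. Put $b=\max\{\|\Delta\|_\infty,K\sigma\}$ and $\theta=K\sigma/b\in[0,1]$. Both $\Delta/b$ and $-\Delta/b$ belong to $\mathscr K$, so (6) gives
$$\frac{Q(\Delta)-\frac N4\operatorname{ms}(\Delta)}{b^2}=\frac{1+\theta}2\,g(\Delta/b)+\frac{1-\theta}2\,g(-\Delta/b)\ge-76\ell .\qquad∎$$

### A.3. Proof of Lemma 3

The matrix $UV^\top$ has spectral norm at most 1. Hence
$$C\,R(\mathcal X)\ge\langle UV^\top,\overline{\Phi(\mathcal X)}\rangle=\langle G,\overline{\mathcal X}\rangle,$$
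with equality at $\mathcal X=\mathcal X^*$. Subtracting and applying the Cauchy–Schwarz inequality,
$$R(\mathcal X^*)-R(\mathcal X)\le C^{-1}\|G\|_F\sqrt C\,\|\mathcal X-\mathcal X^*\|_F=\kappa\sqrt r\,\|\mathcal X-\mathcal X^*\|_F .\qquad∎$$

### A.4. Proof of Theorem 1

Work on the event of Lemma 2. The error $\Delta=\check{\mathcal X}-\mathcal X^*$ has tubal rank at most $2r$. Put $E=\operatorname{ms}(\Delta)$ and $b=\max\{\|\Delta\|_\infty,K\sigma\}$. Apply in turn Lemma 2, admissibility, Lemma 3 and the inequality $2xy\le x^2/8+8y^2$:
$$\frac E4-\frac{76b^2\ell}N\le\frac{Q(\Delta)}N\le2\lambda\big(R(\mathcal X^*)-R(\check{\mathcal X})\big)\le2\kappa\lambda\sqrt{rDE}\le\frac E8+8\kappa^2\lambda^2rD .$$
Rearranging gives (5). ∎

### A.5. Proof of Theorem 2

Let $\beta=\gamma\alpha\max\{\sigma,1\}$. Condition (C1) gives $\|\Delta\|_\infty\le\beta$, and (C2) gives $\sigma=\min\{\sigma,1\}\max\{\sigma,1\}\le\beta$. Hence $b\le K\beta$. Condition (C3) gives $\kappa^2\lambda^2D\le\beta^2mT\log d/N$. Since $d\le2mT$ and $K\ge1$, inequality (5) yields
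$$E\le(1216K^2+64)\,\beta^2\,\frac{rmT\log d}N\le1280K^2\gamma^2\alpha^2\max\{\sigma^2,1\}\frac{rmT\log d}N .\qquad∎$$

## References

Barron AR (1991) Complexity regularization with application to artificial neural networks. *Nonparametric Functional Estimation and Related Topics* (Kluwer), 561–576.

Candès EJ, Plan Y (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57(4):2342–2359.

Candès EJ, Recht B (2009) Exact matrix completion via convex optimization. *Found. Comput. Math.* 9(6):717–772.

Kalofolias V, Bresson X, Bronstein M, Vandergheynst P (2014) Matrix completion on graphs. arXiv:1408.1717.

Kernfeld E, Kilmer M, Aeron S (2015) Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.* 485:545–570.

Klopp O (2014) Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20(1):282–303.

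Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory*.

Liu D, Weng H (2024) Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Negahban S, Wainwright MJ (2012) Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *J. Mach. Learn. Res.* 13:1665–1697.

Rao N, Yu HF, Ravikumar P, Dhillon IS (2015) Collaborative filtering with graph information: Consistency and scalable methods. *Advances in Neural Information Processing Systems* 28.

Soni A, Jain S, Haupt J, Gonella S (2016) Noisy matrix completion under sparse factor models. *IEEE Trans. Inform. Theory* 62(6). arXiv:1411.0282.

Wang A, Lai Z, Jin Z (2019) Noisy low-tubal-rank tensor completion. *Neurocomputing* 330:267–279.

Wang K, Yi Q, Wang Y, Liao X, Tang S, Yang C (2023) Tensor completion leveraging graph information: A dynamic regularization approach with statistical guarantees. arXiv:2310.02543.

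Wang YX, Xu H (2012) Stability of matrix factorization for collaborative filtering. *Proc. 29th International Conference on Machine Learning*. arXiv:1206.4640.

Xu AB (2020) Tensor completion via a low-rank approximation pursuit. arXiv:2004.08872.

Zhang X, Ng MK (2022) Sparse nonnegative tensor factorization and completion with noisy observations. *IEEE Trans. Inform. Theory* 68(4). arXiv:2007.10626.
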